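\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\rb}{\mathbb{R}}

\title{Minimax Distribution-Free Set Prediction\\ for Every Submodular Size Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets whose size is measured by a non-decreasing submodular function, and ask how close to the smallest possible size one can get from $n$ observations while guaranteeing coverage $1-\alpha$. No restriction is placed on the distribution or on the shape of the sets. We determine the minimax excess size for every such function, up to constant factors and an additive parametric term: it is the worst-case optimism of the empirical optimal value. The constants are universal when $\alpha\le1/2$ and no single output has more than half the total size. One polynomial-time procedure, without tuning parameters or data splitting, attains this bound for all size functions. It follows that size-optimal prediction is possible exactly when every set has a subset of bounded cardinality and almost the same size. For the volume of a dilation in $\rb^d$, the rate is parametric for $d\le2$ and equal to $n^{-2/(d+1)}$ for $d\ge4$. With $k$ classes, replacing the cardinality by a concave power improves the rate from $\sqrt{k/n}$ to $k\log k/n+n^{-1/2}$. We also obtain matching bounds for conditional coverage.
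\end{abstract}

\section{Introduction}

A prediction set should contain the unknown output with a prescribed probability, and it should be small. Conformal prediction \cite{vovk} delivers the first property for every distribution. For the second, Bach \cite{bach25} proposed to measure size by a non-decreasing submodular function $V$, and gave a convex loss whose population minimizer yields the smallest sets at all coverage levels. That work leaves open what can be achieved from finitely many observations, and suggests that the choice of $V$ can itself make estimation easier.

When size is the Lebesgue measure, optimality is impossible without restricting the distribution or the sets \cite{gao}. We determine what is possible for submodular size functions with neither restriction.

\paragraph{Minimax excess size.}
The conditional problem separates over inputs, so we begin with a single distribution $P$ on the output space $\Y$; inputs return in Section~\ref{sec:cond}. Normalize $V(\varnothing)=0$ and $V(\Y)=1$. As in \cite{bach25}, sets may be randomized. The benchmark is
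$$V^*_\alpha(P)=\inf\big\{\E V(A):\ A\text{ a random subset of }\Y,\ \E P(A)\ge1-\alpha\big\},$$
which is at most the size of the best deterministic set. A procedure maps $n$ independent observations from $P$ to a random set $\hat A$. It is \emph{valid} if $\E P(\hat A)\ge1-\alpha$ for every $P$. We study
$$R_n(\alpha)=\inf_{\hat A\text{ valid}}\ \sup_P\ \big\{\E V(\hat A)-V^*_\alpha(P)\big\}.$$

\paragraph{Optimism of a size function.}
For a finitely supported measure $\mu\ge0$ and $t>0$, let $\mu^{(t)}$ put mass $1/t$ on each point of a Poisson process with intensity $t\mu$. Write $\mu\le V$ if $\mu(A)\le V(A)$ for all $A$, and define
\begin{equation}\label{eq:gamma}
\gamma(t)=\sup_{\mu\le V}\ \E\max_{A\subseteq\Y}\big\{\mu^{(t)}(A)-V(A)\big\}.
\end{equation}
We will see that this is the largest amount by which sampling improves, on average, the optimal value of the Lagrangian trade-off between size and coverage. Our main result, Theorem~\ref{thm:main}, gives universal constants $c,C>0$ such that
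$$c\,\gamma(\alpha n)\ \le\ R_n(\alpha)+(\alpha n)^{-1/2}\ \le\ C\,\gamma(\alpha n)$$
whenever $1/n\le\alpha\le1/2$ and singletons have size at most $1/2$. For all other size functions and levels, the same holds with constants depending only on $\alpha$. Finding a near-optimal valid set is thus as hard as estimating the optimal value by plug-in, and no harder. This is so even though the plug-in \emph{set} can have coverage zero (Section~\ref{sec:morph}).

The proof has three ingredients:
\begin{itemize}
\item[(1)] We predict the union of all near-minimizers of the empirical problem. By submodularity, this union is again a near-minimizer, with an error controlled by $\gamma$.
\item[(2)] We give the observations exponential weights. This turns the generalization gap of the union into a difference of optimal values, so no uniform convergence is needed.
\item[(3)] For the lower bound, we show that the posterior mean under a Dirichlet prior is no more useful than a strongly shrunk copy of the unknown distribution.
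\end{itemize}

\subsection{Contributions}
\begin{itemize}
\item Section~\ref{sec:optimism} establishes the properties of $\gamma$ and the bound on unions of near-minimizers.
\item Section~\ref{sec:upper} gives a polynomial-time procedure, built on the loss of \cite{bach25}, that is valid for exchangeable data and has excess size $O(\gamma(\alpha n))$ for independent data.
\item Section~\ref{sec:lower} proves the matching lower bound and characterizes the size functions with $R_n(\alpha)\to0$.
\item Section~\ref{sec:examples} computes rates for the examples of \cite{bach25}, including an acceleration for concave functions of the cardinality.
\item Section~\ref{sec:cond} extends both bounds to conditional coverage.
\end{itemize}

\subsection{Related work}

\paragraph{Guarantees on size.}
One line of work assumes that a density or class probabilities can be estimated \cite{lei,sadinle,ohn}. Another competes with a fixed family of sets that satisfies uniform convergence \cite{polonik,scott,gao}. The closest result is that of Gao et al.\ \cite{gao}, who prove the impossibility mentioned above and obtain optimality within a VC class, with a slack in the level. Direct minimization of volume under conditional constraints is studied in \cite{braun}. Here the benchmark ranges over all sets, at the same level $\alpha$.

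\paragraph{Submodular size functions.}
The formulation and most of our examples come from \cite{bach25}. Gollapudi et al.\ \cite{gollapudi} use parametric minimum cuts to obtain nested conformal subgraphs, with constant-factor trade-offs between size and coverage. We rely on polymatroid duality \cite{edmonds} and on the monotonicity of minimizers \cite{topkis}. The quantity $\gamma$ is an additive, Poissonized relative of the correlation gap \cite{agrawal}.

\paragraph{Resampling and learnability.}
Exponential weights are those of the Bayesian bootstrap \cite{rubin}, and their shift property is familiar from perturbed-leader algorithms \cite{kalai}. Adding the candidate output to the sample is the principle of full conformal prediction, and of the improper estimator of \cite{mourtada}. Leave-one-out calibration can fail in general \cite{jackknife}; here monotonicity makes it valid. Priors supported on a large random sample are standard in distribution-free lower bounds \cite{limits}. That learnability implies consistency of the empirical optimal value was shown in \cite{ssss}. We need a constant-factor version of that implication, and we prove a converse for submodular sizes.

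\section{Optimism of the empirical problem}\label{sec:optimism}

Throughout, $\Y$ is a Polish space, for instance a finite set. A \emph{size function} is a non-decreasing function $V$ on subsets of $\Y$ with $V(\varnothing)=0$, $V(\Y)=1$ and
$$V(A\cup B)+V(A\cap B)\le V(A)+V(B).$$
If $\Y$ is infinite, we also require that $V(A)$ be the supremum of $V$ over finite subsets of $A$, and that $(y_1,\dots,y_m)\mapsto V(\{y_1,\dots,y_m\})$ be Borel. Sizes of jointly Borel random sets are then universally measurable. The letters $c,C$ denote positive universal constants unless stated otherwise.

The measures $\xi,\mu,\nu$ are non-negative and finitely supported, and $\|\xi\|$ is the total mass. Let
$$F_\xi(A)=\xi(A)-V(A),\qquad G(\xi)=\max_A F_\xi(A).$$
The maximum is attained on a subset of the support of $\xi$. The function $G$ is convex and non-negative, and $0\le G(\xi+\nu)-G(\xi)\le\|\nu\|$. In particular $\gamma\le1$. The Lagrangian problem of \cite{bach25} is $\min_A\{V(A)+\lambda P(A^c)\}=\lambda-G(\lambda P)$.

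We use two facts of Edmonds \cite{edmonds} about a non-decreasing submodular function $h$ on a finite set $T$, with $h(\varnothing)=0$:
\begin{itemize}
\item[(E1)] Every measure $\mu\le h$ is dominated by a \emph{base}, that is, a measure $\nu\le h$ with $\|\nu\|=h(T)$.
\item[(E2)] For every $\xi$ on $T$, $\max\{\|\mu\|:\mu\le\xi,\ \mu\le h\}=\min_{A\subseteq T}\{h(A)+\xi(T\setminus A)\}$.
\end{itemize}

\subsection{Resampling}

Part (a) of the first lemma shows that $\gamma(t)=\sup_\xi\{\E G(\xi^{(t)})-G(\xi)\}$, which is why we call it the optimism.

\begin{lemma}\label{lem:gamma}
(a) For every $\xi$, $\E G(\xi^{(t)})\le G(\xi)+\gamma(t)$.
(b) The function $\gamma$ is non-increasing, and $\gamma(t/K)\le2K\gamma(t)$ for $K\ge1$.
(c) $\gamma(t)\ge c\min\{1,t^{-1/2}\}$.
\end{lemma}
\begin{proof}
(a) By (E2), $\xi=\mu+\nu$ with $\mu\le V$ and $\|\nu\|=G(\xi)$. Then $\xi^{(t)}$ is the sum of independent copies of $\mu^{(t)}$ and $\nu^{(t)}$, and $G(\xi^{(t)})\le G(\mu^{(t)})+\|\nu^{(t)}\|$.

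(b) For $s<t$, thinning realizes $\mu^{(s)}$ with conditional mean $\mu^{(t)}$. Jensen's inequality gives $\gamma(t)\le\gamma(s)$.

Now take any $s,t>0$ and $\mu\le V$, and let $\zeta=(\mu^{(s)})^{(t)}$. By (a), $\E G(\zeta)\le\gamma(s)+\gamma(t)$. In $\zeta$, each point of $\mu^{(s)}$ receives an independent mass $\mathrm{Poisson}(t/s)/t$, which is non-zero with probability $q=1-e^{-t/s}$. The surviving points form a Poisson process with intensity $qs\mu$, and each has conditional mean mass $1/(qs)$. Jensen's inequality therefore gives $\gamma(qs)\le\gamma(s)+\gamma(t)$.

Since $1/(1-e^{-a})\ge1/a+1/2$, we have $1/(qs)\ge1/t+1/(2s)$. The non-decreasing function $\beta(b)=\gamma(1/b)$ thus satisfies $\beta(b'+b/2)\le\beta(b')+\beta(b)$. By induction, $\beta((1+j/2)b)\le(j+1)\beta(b)$. Take $j=\lceil2K-2\rceil$.

(c) Let $\mu$ be a base of $V$ on a finite set of size at least $1/2$. Then $G(\mu^{(t)})\ge(\|\mu^{(t)}\|-\|\mu\|)_+$, and a Poisson variable $N$ with mean $a$ has $\E(N-a)_+\ge c\min\{a,\sqrt a\}$.
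\end{proof}

Exponential weights are unbounded, and truncating them would cost a logarithm. A self-bounding argument avoids this.

\begin{lemma}\label{lem:weights}
Fix $y_1,\dots,y_n$ and $\tau>0$. Write $\xi_w=\tau\sum_iw_i\delta_{y_i}$, and $\xi_1$ for unit weights. Let the $w_i$ be independent with mean one.
(a) If $w_i\in[0,K]$, then $\E G(\xi_w)\le G(\xi_1)+\gamma(1/(K\tau))$.
(b) If the $w_i$ are exponential, then $\E G(\xi_w)\le G(\xi_1)+7\gamma(1/\tau)$.
\end{lemma}
\begin{proof}
(a) In the convex order, $w_i$ is below $K\cdot\mathrm{Bernoulli}(1/K)$, which is below $K\cdot\mathrm{Poisson}(1/K)$. The last weights produce $\xi_1^{(1/(K\tau))}$. Apply Lemma~\ref{lem:gamma}(a).

(b) Let $\theta=\log2$, and write $w_i=\theta N_i+(1-\theta)r_i$ with $N_i=\lfloor w_i/\theta\rfloor$. Then $\P(N_i=j)=2^{-j-1}$, which is also the law of a Poisson variable with an exponential parameter. So $\xi_N$ has the law of $(\xi_w)^{(1/\tau)}$. The $r_i$ have mean one and lie in $[0,K]$, with $K=\theta/(1-\theta)$.

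Let $b=\E G(\xi_w)-G(\xi_1)$, which is finite. Convexity, part (a) and Lemma~\ref{lem:gamma} give
$$b\le\theta\,\big(b+\gamma(1/\tau)\big)+(1-\theta)\,2K\gamma(1/\tau).$$
Hence $b\le3K\gamma(1/\tau)\le7\gamma(1/\tau)$.
\end{proof}

\subsection{Unions of near-optimal sets}

The cost of forcing $y$ into the solution is
$$D_\xi(y)=G(\xi)-\max_{A\ni y}F_\xi(A)\ \in\ [0,V(\{y\})].$$
Separating the sets that contain $y$ from the others gives, for $s\ge0$,
\begin{equation}\label{eq:shift}
G(\xi+s\delta_y)=G(\xi)+(s-D_\xi(y))_+,\qquad D_{\xi+s\delta_y}(y)=(D_\xi(y)-s)_+.
\end{equation}
The next lemma is a form of the monotonicity theorem of \cite{topkis}.

\begin{lemma}\label{lem:mono}
If $\xi\le\xi'$, then $D_{\xi'}\le D_\xi$.
\end{lemma}
\begin{proof}
Let $A'$ maximize $F_{\xi'}$, and let $A$ maximize $F_\xi$ among sets containing $y$. Then
$$F_{\xi'}(A\cup A')-F_{\xi'}(A')\ge F_\xi(A\cup A')-F_\xi(A')\ge F_\xi(A)-F_\xi(A\cap A')\ge-D_\xi(y).$$
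The left-hand side is at most $-D_{\xi'}(y)$.
\end{proof}

The set $\{D_\xi\le s\}$ is the union of all sets within $s$ of optimality. There may be infinitely many of them, but their errors cannot accumulate beyond the optimism.

\begin{lemma}\label{lem:union}
For $s>0$ and $W=\{y:D_\xi(y)\le s\}$, we have $F_\xi(W)\ge G(\xi)-2\gamma(1/(2s))$.
\end{lemma}
\begin{proof}
Let $T$ be finite with $W\cap\operatorname{supp}\xi\subseteq T\subseteq W$. For $B\subseteq T$, put
$$h(B)=G(\xi)-\max_{B\subseteq A\subseteq T}F_\xi(A).$$
This function is non-decreasing. It is submodular, as one sees by taking the union and the intersection of two maximizers.

For $y\in T$, a best set containing $y$ can be chosen inside $\operatorname{supp}\xi\cup\{y\}$. It is within $s$ of optimality, so it lies in $W$, and hence in $T$. The same applies to an unconstrained maximizer. Thus $h(\varnothing)=0$ and $h(\{y\})\le s$.

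Let $\nu$ be a base of $h$, and let $\xi_T$ be the restriction of $\xi$ to $T$. For $A\subseteq T$ we have $F_\xi(A)+\nu(A)\le F_\xi(A)+h(A)\le G(\xi)$, so $G(\xi_T+\nu)\le G(\xi)$.

Take $t=1/(2s)$, and let $B$ be the support of $\nu^{(t)}$. Then $h(B)\le s|B|\le\|\nu^{(t)}\|/2$. Using the set that attains $h(B)$, we get $G(\xi_T+\nu^{(t)})\ge G(\xi)+\|\nu^{(t)}\|/2$. By Jensen's inequality and Lemma~\ref{lem:gamma}(a),
$$G(\xi)+\tfrac12h(T)\le\E G(\xi_T+\nu^{(t)})\le\E G\big((\xi_T+\nu)^{(t)}\big)\le G(\xi)+\gamma(t).$$
Finally $h(T)=G(\xi)-\xi(W)+V(T)$. Take the supremum over $T$.
\end{proof}

Here is a useful special case. If $B$ is finite and $\xi=\sum_{y\in B}\delta_y$, then $B$ maximizes $F_\xi$, and $D_\xi(y)\le V(B\cup\{y\})-V(B)$. Therefore
\begin{equation}\label{eq:closure}
V(\mathrm{cl}_s B)\le V(B)+2\gamma(1/(2s)),\qquad\text{where }\ \mathrm{cl}_s B=\{y:V(B\cup\{y\})-V(B)\le s\}.
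\end{equation}

\section{A conformal procedure without tuning parameters}\label{sec:upper}

Let $S=(y_1,\dots,y_n)$ be the sample. Draw independent standard exponential weights $w_i$, and an independent $u$ uniform on $[1,2]$. For $\tau\ge0$, define the random set
$$W_\tau(S)=\{y:D_\xi(y)\le\tau u\},\qquad\xi=\tau\sum_{i=1}^nw_i\delta_{y_i}.$$
Let $\pi_\tau(y|S)$ be the probability, over $(w,u)$, that $y\in W_\tau(S)$. With $S_{-i}$ the sample without its $i$-th point, the leave-one-out miscoverage is
$$a(\tau)=1-\frac1n\sum_{i=1}^n\pi_\tau(y_i|S_{-i}).$$

By Lemma~\ref{lem:mono}, $\pi_\tau(y|S)$ does not decrease when $\tau$ grows or a point is added to $S$. It is continuous for $\tau>0$ because $u$ has a density. It is also continuous at $0$, where it equals $1_{V(\{y\})=0}$. Moreover $a(1)=0$. Our prediction is
\begin{equation}\label{eq:proc}
\hat A=W_{\hat\tau}(S),\qquad\hat\tau=\min\Big\{\tau\ge0:\ a(\tau)\le\alpha-\frac{1-\alpha}n\Big\},
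\end{equation}
with $\hat A=\Y$ if $\alpha(n+1)<1$. The threshold $\hat\tau$ depends on $S$ but not on $(w,u)$.

\subsection{Coverage}

\begin{proposition}\label{prop:valid}
If $Y_1,\dots,Y_{n+1}$ are exchangeable and $S=(Y_1,\dots,Y_n)$, then $\P(Y_{n+1}\in\hat A)\ge1-\alpha$.
\end{proposition}
\begin{proof}
We may assume $\alpha(n+1)\ge1$. Let $S^+$ contain all $n+1$ points, and let $\tau^*$ be the smallest $\tau$ such that
$$\sum_{i=1}^{n+1}\pi_\tau(Y_i|S^+_{-i})\ge(1-\alpha)(n+1).$$
By monotonicity in the sample, the left-hand side is at least $n(1-a(\tau))$. Hence $\tau^*\le\hat\tau$. Since $\tau^*$ is symmetric in the $n+1$ points,
$$\P(Y_{n+1}\in\hat A)\ge\E\,\pi_{\tau^*}(Y_{n+1}|S)=\frac1{n+1}\E\sum_{i=1}^{n+1}\pi_{\tau^*}(Y_i|S^+_{-i})\ge1-\alpha.$$
\end{proof}

\subsection{Size}

The main estimate holds for every fixed sample. Let $P_n$ be its empirical distribution.

\begin{lemma}\label{lem:size}
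Fix $S$ and $\tau>0$ with $a=a(\tau)>0$. Then $\E V(W_\tau(S))\le V^*_a(P_n)+34\,\gamma(na/32)$.
\end{lemma}
\begin{proof}
Write $W=W_\tau(S)$, and let $A$ maximize $F_\xi$. Let $z_i=D_{\xi-\tau w_i\delta_{y_i}}(y_i)/\tau$. This variable is independent of $(w_i,u)$, and $\sum_i\P(z_i>u)=na$. By \eqref{eq:shift}, almost surely,
$$y_i\in A\iff w_i\ge z_i,\qquad y_i\in W\iff w_i\ge z_i-u.$$
Put $\phi(z)=\E[w_11_{w_1\ge z}]$, which is $1$ for $z\le0$ and $(1+z)e^{-z}$ for $z\ge0$. Then
\begin{equation}\label{eq:gap}
\E\,\xi(W)=\tau n(1-a)+\Omega,\qquad\Omega=\tau\sum_i\E\big[1_{z_i>u}\,\phi(z_i-u)\big].
\end{equation}

\emph{The generalization gap $\Omega$.}
Let $w_i'=e^u(w_i-u)_+$ and $\xi'=\tau\sum_iw_i'\delta_{y_i}$. Direct integration gives $\E[w_1'1_{w_1\ge z}\,|\,u]=\phi(z-u)$. For $z>u$, we have $\phi(z)\le\phi(u)\phi(z-u)\le\frac34\phi(z-u)$, since $\phi(1)=2/e$. As $\phi$ is non-increasing,
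$$\Omega/4\le\tau\sum_i\E[\phi(z_i-u)-\phi(z_i)]=\E[\xi'(A)-\xi(A)]\le\E G(\xi')-\E G(\xi).$$

Given $u$, each $w'_i$ is the product of $e^u$, a Bernoulli variable with mean $e^{-u}$, and an independent standard exponential variable. Apply Lemma~\ref{lem:weights}(b) conditionally on the Bernoulli variables, with $e^u\tau$ in place of $\tau$. Then apply Lemma~\ref{lem:weights}(a) with $K=e^u<8$. This gives $\E G(\xi')\le G(\xi_1)+8\gamma(1/(8\tau))$, where $\xi_1=\tau nP_n$. Since $\E G(\xi)\ge G(\xi_1)$, we obtain $\Omega\le32\gamma(1/(8\tau))$.

\emph{The size of $W$.}
Lemma~\ref{lem:union} gives $V(W)\le\xi(W)-G(\xi)+2\gamma(1/(4\tau))$. Averaging $F_{\xi_1}$ over any random set of $P_n$-coverage at least $1-a$ shows that $G(\xi_1)\ge\tau n(1-a)-V^*_a(P_n)$. Together with \eqref{eq:gap}, this yields
$$\E V(W)\le V^*_a(P_n)+34\gamma(1/(8\tau)).$$

\emph{The scale $\tau$.}
Since $F_\xi(A)\ge F_\xi(\Y)$, we have $\xi(A^c)\le1$. Therefore
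$$1\ge\tau\sum_i\E[1-\phi(z_i)]\ge\frac\tau4\sum_i\P(z_i>u)=\frac{\tau na}4,$$
so that $1/(8\tau)\ge na/32$.
\end{proof}

\begin{proposition}\label{prop:upper}
For every size function, every $P$, $n\ge1$ and $\alpha\in(0,1)$, the set \eqref{eq:proc} satisfies
$$\E V(\hat A)\le V^*_\alpha(P)+C\gamma(\alpha n).$$
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:gamma}(c), we may assume $\alpha n\ge2$. Then $a=\alpha-(1-\alpha)/n\ge\alpha/2$. If $\hat\tau=0$, then $\hat A$ consists of points of size zero, so $V(\hat A)=0$. Otherwise $a(\hat\tau)=a$ by continuity. Lemma~\ref{lem:size} thus gives
$$\E V(\hat A)\le\E V^*_a(P_n)+34\gamma(\alpha n/64).$$

Let $B$ be a random set, independent of $S$, with $\E P(B)\ge1-\alpha$. Its empirical miscoverage $\hat\alpha=\E[P_n(B^c)|S]$ is an average of $n$ independent variables in $[0,1]$ with mean at most $\alpha$. Replacing $B$ by $\Y$ with probability $(1-a/\hat\alpha)_+\le(\hat\alpha-a)_+/a$ brings this miscoverage to at most $a$. Hence
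$$\E V^*_a(P_n)\le V^*_\alpha(P)+\frac{\sqrt{\alpha/n}+1/n}a\le V^*_\alpha(P)+\frac4{\sqrt{\alpha n}}.$$
Conclude with Lemma~\ref{lem:gamma}(b,c).
\end{proof}

\subsection{Computation}

Let $v$ be the Lov\'asz extension of $V$ on $\{y_1,\dots,y_n,y\}$, and let $g_y$ minimize
$$v(g)+\frac12\sum_{i=1}^nw_i\,g(y_i)^2+\frac u2\,g(y)^2.$$
Up to scaling, this is the loss of \cite{bach25} on the reweighted sample augmented with $y$. By \cite[Chapter 8]{bach13}, $\{g_y\ge-\tau\}$ is the largest maximizer of $F_{\xi+\tau u\delta_y}$ on this finite set. By \eqref{eq:shift}, $y\in W_\tau(S)$ exactly when the score $-g_y(y)$ is at most $\tau$. A score costs $O(n)$ submodular minimizations on at most $n+1$ points \cite[Chapter 9]{bach13}.

The threshold can be simulated without losing either guarantee. Assume $\alpha n\ge2$, as otherwise we may output $\Y$, and let $\eta=1/(4n)$. The function $1-a(\tau)$ is the distribution function of the leave-one-out score of a uniformly chosen sample point. By Hoeffding's inequality, a suitable empirical quantile of $O(n^2\log n)$ simulated scores lies between the exact thresholds for the levels $\alpha-\eta$ and $\alpha-2\eta$, with probability at least $1-\eta$.

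Use this quantile with fresh $(w,u)$. Since the sets are nested, coverage is at least $1-\alpha$. Since $V^*_{\alpha-2\eta}\le V^*_\alpha+2\eta/\alpha$, Proposition~\ref{prop:upper} still holds. Given an oracle for $V$ on finite sets, calibration and membership therefore take time polynomial in $n$, whatever $\Y$ is.

\section{Lower bounds}\label{sec:lower}

It suffices to treat finite output spaces. Indeed, let $T$ be finite with $V(T)\ge3/4$, and let $V_T=V/V(T)$ on subsets of $T$. Intersecting predictions with $T$ shows that the minimax excess size for $V$ is at least $3/4$ of that for $V_T$. Rescaling and Lemma~\ref{lem:gamma}(b) give
$$\gamma(t)=\sup_TV(T)\,\gamma_{V_T}\big(V(T)t\big)\le2\sup_T\gamma_{V_T}(t),$$
where the subscript indicates the size function. Singletons of size at most $1/2$ have $V_T$-size at most $2/3$.

In the next two subsections, $\Y$ is finite. By (E1), the supremum in \eqref{eq:gamma} may then be taken over bases, which are probability measures.

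\subsection{A least favorable prior}

\begin{lemma}\label{lem:prior}
Let $\mu$ be a base, $L\ge4$ and $m=\lceil ne^L\rceil$. Let $P=\sum_{i=1}^mp_i\delta_{Z_i}$, where the $Z_i\sim\mu$ are independent, and $p$ is independent of them and uniform on the simplex. Put $\Gamma=\E G(P)$. Then
$$\Gamma\ge\E G(\mu^{(m)})-m^{-1/2},$$
and every procedure that uses at most $n$ observations from $P$ satisfies $\E[P(\hat A)-V(\hat A)]\le16\Gamma/L$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\Gamma\ge\E G(\frac1m\sum_i\delta_{Z_i})$. Using a Poisson number $M$ of points with mean $m$ increases this by at most $\E(M-m)_+/m\le m^{-1/2}$. This proves the first claim.

Extend $G$ to signed measures by the same formula. For $b\in\rb_+^m$, let
$$\Psi(b)=\E\,G\Big(\mu+\sum_ib_i(\delta_{Z_i}-\mu)\Big).$$
This function is convex, $\Psi(0)=0$, and $\Gamma=\E\Psi(p)$. By Jensen's inequality, it is minimal in each coordinate at zero. It is therefore non-decreasing in each coordinate.

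Generate the observations by drawing indices from $p$, and reveal these indices as well. Their count vector $N$ is independent of $Z$, and is uniform on the non-negative integer vectors with sum $n$. The posterior mean of $P$ is
$$Q=\mu+\sum_ib_i(N)(\delta_{Z_i}-\mu),\qquad b_i(N)=\frac{(N_i+1)1_{N_i\ge1}}{m+\|N\|_1}\le\frac{2N_i}m.$$
Thus $\E[P(\hat A)-V(\hat A)]\le\E G(Q)=\E\Psi(b(N))$. Call this quantity $g_n$. For fixed $m$, it is non-decreasing in the number of observations, because posterior means form a martingale.

To bound it, let $e_1,\dots,e_m$ be independent standard exponential variables, and let $N_i'=\lfloor e_i/L\rfloor$. The $N_i'$ are independent geometric variables, independent of the remainders $e_i-LN_i'$. Given $\|N'\|_1$ and $\|e\|_1$, the vector $N'$ is therefore uniform on the non-negative integer vectors with that sum.

Let $\mathcal E=\{\|N'\|_1\ge n,\ \|e\|_1\le2m\}$. The number of non-zero $N'_i$ is binomial with mean at least $n$, so it is at least $n$ with probability at least $1/2$. Also $\P(\|e\|_1>2m)\le1/m$. Hence $\P(\mathcal E)\ge1/4$.

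On $\mathcal E$ we have $b(N')\le(4/L)\,e/\|e\|_1$, and $e/\|e\|_1$ has the law of $p$. Consequently
$$\frac{g_n}4\le\E\big[1_{\mathcal E}\,g_{\|N'\|_1}\big]=\E\big[1_{\mathcal E}\Psi(b(N'))\big]\le\frac4L\,\E\Psi\big(e/\|e\|_1\big)=\frac{4\Gamma}L.$$
\end{proof}

Let $\bar\alpha=\min\{\alpha,1-\alpha\}$. An oracle can output a maximizer $A$ of $F_P$ with probability $\bar\alpha$, the set $\Y$ with probability $1-\alpha-\bar\alpha P(A)$, and $\varnothing$ otherwise. Thus
\begin{equation}\label{eq:oracle}
V^*_\alpha(P)\le1-\alpha-\bar\alpha\,G(P).
\end{equation}
With $L=32/\bar\alpha$, Lemma~\ref{lem:prior} shows that a valid procedure has average size at least $1-\alpha-\bar\alpha\Gamma/2$. Taking the supremum over $\mu$ and using Lemma~\ref{lem:gamma}(b), we get
\begin{equation}\label{eq:lower1}
R_n(\alpha)\ge\tfrac{\bar\alpha}2\big(\gamma(m)-m^{-1/2}\big)\ge c_\alpha\gamma(n)-n^{-1/2},
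\end{equation}
where $c_\alpha>0$ depends only on $\alpha$ and is bounded below on compact subsets of $(0,1)$.

\subsection{Dependence on the level}

For small $\alpha$, we put mass $1-2\alpha$ on one output $y$, so that only about $2\alpha n$ observations are informative. Assume that all singletons have size $v_y=V(\{y\})\le2/3$, and let $r_y=1-v_y$. Once $y$ is included, the relevant size function is
$$V_y(A)=\big(V(A\cup\{y\})-v_y\big)/r_y.$$
We must choose $y$ so that the problem remains hard.

\begin{lemma}\label{lem:contract}
For $t\ge1$, $\gamma(t)\le2\max_y\gamma_{V_y}(t)+24\,t^{-1/2}$.
\end{lemma}
\begin{proof}
Fix $\mu\le V$, and let $\xi=\mu^{(t)}$ and $g=\E G(\xi)$. We may assume $g\ge24t^{-1/2}$. We use the Mecke formula and the Poisson Poincar\'e inequality \cite{last}, in the forms
\begin{align*}
\E\sum_y\xi(y)H(y,\xi)&=\sum_y\mu(y)\,\E H(y,\xi+\delta_y/t),\\
\operatorname{Var}H(\xi)&\le t\,\E\sum_y\xi(y)\big[H(\xi)-H(\xi-\delta_y/t)\big]^2.
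\end{align*}

Let $G^\rho$ be the maximum of $F_\xi(A)$ subject to $V(A)\le\rho$. When $v_y\le\rho$, let $G_y^\rho$ be the maximum under the further constraint $y\in A$. Removing a point changes either maximum by at most $1/t$, and only if the point lies in the maximizer. That maximizer has $\xi$-mass at most $\rho+G(\xi)$. So both variances are at most $2\rho/t$ when $\rho\ge g$.

Choose $\rho\in\{1,\frac12,\frac14,\dots\}\cap[g,1]$ to maximize $\E G^\rho-12\sqrt{\rho/t}$. Then $\E G^\rho\ge g-12t^{-1/2}\ge g/2$. Let $A(\xi)$ attain $G^\rho$. We claim that $\E\,\xi(A(\xi))\ge\rho/4$.

If $\rho<2g$, this follows from $\xi(A(\xi))\ge G^\rho$. Otherwise $G^\rho-G^{\rho/2}$ has mean at least $3.5\sqrt{\rho/t}$ and standard deviation at most $2.42\sqrt{\rho/t}$. By Chebyshev's inequality, it is positive with probability at least $1/2$. On that event, $\xi(A(\xi))\ge V(A(\xi))>\rho/2$. The claim follows.

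By the Mecke formula, some $y$ belongs to $A(\xi+\delta_y/t)$ with probability at least $\rho/4$. On that event, $G^\rho-G^\rho_y\le1/t$. This difference has variance at most $8\rho/t$, so Chebyshev's inequality bounds its mean by $1/t+\sqrt{32/t}\le7t^{-1/2}$. Hence
$$\E\max_{A\ni y}F_\xi(A)\ge g-19t^{-1/2}.$$

Finally, $\max_{A\ni y}F_\xi(A)=r_yG_{V_y}(\xi/r_y)-v_y$, and this expression is non-positive when $\xi$ is replaced by $\mu$. Since $\xi/r_y$ has the law of $(\mu/r_y)^{(r_yt)}$, Lemma~\ref{lem:gamma} bounds its mean by $r_y\gamma_{V_y}(r_yt)\le2\gamma_{V_y}(t)$.
\end{proof}

\begin{lemma}\label{lem:level}
If $1/n\le\alpha\le1/6$, then $R_n(\alpha)\ge c\,\gamma_{V_y}(\alpha n)-(\alpha n)^{-1/2}$ for every $y$.
\end{lemma}
\begin{proof}
Let $P'$, $m$ and $\Gamma$ come from Lemma~\ref{lem:prior}, applied to $V_y$ with $L=64$ and sample size $n'=\lceil4\alpha n\rceil$. Set $P=(1-2\alpha)\delta_y+2\alpha P'$. Adding $y$ to the oracle in \eqref{eq:oracle} at level $1/2$ gives
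$$\E V^*_\alpha(P)\le v_y+r_y(1-\Gamma)/2.$$

Let $\hat A$ be valid and $\epsilon=\P(y\notin\hat A)$. Coverage forces $\E P'(\hat A)\ge\frac12+\frac{1-2\alpha}{2\alpha}\epsilon\ge\frac12+2\epsilon$. By subadditivity, $V(\hat A)\ge v_y+r_yV_y(\hat A)-v_y1_{y\notin\hat A}$. Since $2r_y\ge v_y$,
\begin{equation}\label{eq:forced}
\E V(\hat A)\ge v_y+r_y/2-r_y\,\E\big[P'(\hat A)-V_y(\hat A)\big].
\end{equation}

The number of observations drawn from $P'$ is binomial with mean $2\alpha n$, and is independent of $P'$. It exceeds $n'$ with probability at most $1/(2\alpha n)$. The last expectation in \eqref{eq:forced} is thus at most $\Gamma/4+1/(2\alpha n)$. Therefore $R_n(\alpha)\ge\Gamma/12-1/(2\alpha n)$. Take the supremum over bases, and use $\alpha n\le m\le C\alpha n$ with Lemma~\ref{lem:gamma}(b).
\end{proof}

\subsection{Final characterization}

We return to a general output space.

\begin{theorem}\label{thm:main}
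Let $V$ be a size function, $\alpha\in(0,1)$ and $n\ge1$.
\begin{itemize}
\item[(a)] The procedure \eqref{eq:proc} is valid, with excess size at most $C\gamma(\alpha n)$ for every distribution. Hence $R_n(\alpha)\le C\gamma(\alpha n)$.
\item[(b)] $R_n(\alpha)+(\alpha n)^{-1/2}\ge c_\alpha\gamma(\alpha n)$, where $c_\alpha>0$ depends only on $\alpha$.
\item[(c)] If $\alpha\le1/2$ and $V(\{y\})\le1/2$ for all $y$, then (b) holds with a universal constant.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Propositions~\ref{prop:valid} and~\ref{prop:upper}. After the reduction to finite spaces, (b) follows from \eqref{eq:lower1} and Lemma~\ref{lem:gamma}(b), and so does (c) for $\alpha\in[1/6,1/2]$. For $1/n\le\alpha\le1/6$, combine Lemmas~\ref{lem:contract} and~\ref{lem:level}. For $\alpha n<1$, the claim follows from $\gamma\le1$.
\end{proof}

The additive term cannot be removed from (b): for $V(A)=1_{A\ne\varnothing}$ we have $R_n(\alpha)=0$. By Lemma~\ref{lem:gamma}(c), for $\alpha n\ge1$ this term is never of larger order than $\gamma(\alpha n)$.

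Whether $R_n(\alpha)$ vanishes can be read from $V$ without any probability. Define
$$\varepsilon_m=\sup_{A\subseteq\Y}\ \inf_{B\subseteq A,\ |B|\le m}\{V(A)-V(B)\}.$$

\begin{proposition}\label{prop:learnable}
For each $\alpha\in(0,1)$, the conditions $R_n(\alpha)\to0$, $\gamma(t)\to0$ and $\varepsilon_m\to0$ are equivalent.
\end{proposition}
\begin{proof}
The first two are equivalent by Theorem~\ref{thm:main}. Given $A$ and an integer $j\ge1$, build $B\subseteq A$ by adding points as long as one increases the size by more than $1/j$. Then $|B|\le j$ and $A\subseteq\mathrm{cl}_{1/j}B$. By \eqref{eq:closure}, $\varepsilon_j\le2\gamma(j/2)$.

For the converse we use sample compression \cite{lw}. Any $m$ points of $\mathrm{cl}_{1/j}B$ add at most $m/j$ to $V(B)$, so $V(\mathrm{cl}_{1/j}B)\le V(B)+m/j+\varepsilon_m$. Let $\xi=\mu^{(t)}$ with $\mu\le V$, and apply the construction to a maximizer of $F_\xi$ inside the support. This gives
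$$G(\xi)\le m/j+\varepsilon_m+\max_B\,(\xi-\mu)(\mathrm{cl}_{1/j}B),$$
where $B$ ranges over sets of at most $j$ of the $M$ Poisson points.

Given $M$, there are at most $(M+1)^j$ choices of indices, and for each choice the other points are independent of $B$. Since $M$ is Poisson with mean at most $t$, Hoeffding's inequality bounds the expected maximum by $C(j/t+\sqrt{j\log t/t})$ for $t\ge2$. Let $t$, then $j$, then $m$ tend to infinity.
\end{proof}

\section{Examples}\label{sec:examples}

By Theorem~\ref{thm:main}, it remains to estimate $\gamma$. Below, $\mu\le V$, $\xi=\mu^{(t)}$ and $\Delta=\xi-\mu$. With the slack $\sigma(A)=V(A)-\mu(A)\ge0$, we have $F_\xi=\Delta-\sigma$. The concentration inequalities we use can be found in \cite{blm}.

\subsection{Discrete outputs}

\paragraph{Additive measures.}
If $V$ has atoms $a_1,a_2,\dots$, the maximum in \eqref{eq:gamma} separates over outputs, and $\gamma(t)\asymp\sum_j\min\{a_j,\sqrt{a_j/t}\}$. For $V(A)=|A|/k$, this is $\min\{1,\sqrt{k/t}\}$.

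\paragraph{Integer-valued functions.}
Suppose $rV$ is integer-valued. Examples are $\min\{|A|,r\}$, the rank of a matroid, and the number of edges used by a set of routes in a graph with $r$ edges. Then $\gamma(t)\le C\sqrt{r/t}$, regardless of $|\Y|$.

Indeed, $F_\xi$ is maximized at a closed set, meaning one whose size grows when any point is added. If closed sets shatter $B$, then by submodularity each $y\in B$ adds at least $1/r$ to every subset of $B\setminus\{y\}$. So $|B|\le r$, and the VC bound on $\E\sup\Delta(A)$ over closed sets applies.

\paragraph{Concave functions of the cardinality.}
Bach \cite{bach25} suggests that concave penalties can make estimation more efficient. In the worst case over distributions, they improve the dependence on $k/n$ quadratically, up to logarithms.

\begin{proposition}
Let $|\Y|=k$ and $V(A)=V_{|A|}$. Suppose that, for some $\kappa\in(0,1]$,
$$2V_j-V_{j-l}-V_{j+l}\ge\kappa V_j\,(l/j)^2\qquad\text{whenever }1\le l\le\min\{j,k-j\}.$$
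Then $\gamma(t)\le2t^{-1/2}+Ck\log(2k)/(\kappa t)$.
\end{proposition}
\begin{proof}
Order the outputs so that $\mu_1\ge\dots\ge\mu_k$, and write $[j]=\{1,\dots,j\}$. Let $|A|=j\ge1$ and $l=|A\setminus[j]|$. We bound the slack in two ways. First, $\sigma(A)\ge\sigma([j])$ and $V_j\ge j\mu_j$. Applying $\mu\le V$ to $A\cup[j]$ and $A\cap[j]$ gives
$$2\sigma(A)\ge2V_j-V_{j-l}-V_{j+l}\ge\kappa\mu_jl^2/k.$$
Second, $\sigma(A)\ge\mu([j])-\mu(A)\ge\sum_{i\in[j]\setminus A}(\mu_i-\mu_j)$.

Let $b\ge0$ be the smallest number with $|\Delta_i|\le\sqrt{b\mu_i}+b$ for all $i$. Bernstein's inequality gives $\E b\le C\log(2k)/t$. We have $|\Delta_i|\le\sqrt{b\mu_j}+\frac32b+\frac12(\mu_i-\mu_j)_+$. Summing over the $2l$ elements of the symmetric difference of $A$ and $[j]$,
$$F_\xi(A)\le\Delta([j])+2l\sqrt{b\mu_j}+3lb-\frac{\kappa\mu_jl^2}{4k}\le\Delta([j])+3kb+\frac{4kb}\kappa.$$
Doob's inequality gives $\E\max_{0\le j\le k}\Delta([j])\le2t^{-1/2}$.
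\end{proof}

The condition holds for $V(A)=(|A|/k)^q$, $0<q<1$, with $\kappa=q(1-q)$. It also holds for the penalty $\log(1+|A|)/\log(1+k)$ used in the experiments of \cite{bach25}, with $\kappa=1/(4\log(1+k))$. For fixed $\alpha$ and $q$, and up to logarithms, excess size $\epsilon$ is reached with $k/\epsilon+1/\epsilon^2$ observations, against $k/\epsilon^2$ for the cardinality. This guarantee concerns randomized sets, for which a concave size favors including or excluding nearly tied outputs together.

\subsection{Regression}\label{sec:morph}

Let $\Y=[0,1]^d$, and let $K$ be the open Euclidean ball of radius $r\le1/2$ centered at zero. Consider the morphological size function of \cite{bach25},
$$V(A)=\mathrm{vol}(A+K)/\mathrm{vol}(\Y+K).$$
It is determined by finite subsets because $K$ is open, and singletons have size at most $1/2$.

\begin{proposition}
For $t\ge2$, with constants depending on $d$ and $r$,
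$$\gamma(t)\asymp t^{-1/2}\ \ (d\le2),\qquad t^{-1/2}\lesssim\gamma(t)\lesssim t^{-1/2}\log t\ \ (d=3),\qquad\gamma(t)\asymp t^{-2/(d+1)}\ \ (d\ge4).$$
In particular, $R_n(\alpha)\asymp(\alpha n)^{-2/(d+1)}$ for $d\ge4$, $\alpha\le1/2$ and $\alpha n$ large.
\end{proposition}
\begin{proof}
\emph{Lower bound.}
Let $B_0\subset B_h\subset\Y$ be concentric balls of radii $1/4$ and $1/4+h$, with $h$ small. For $y\in B_h$, the part of $y+K$ outside $B_0+K$ has thickness $O(h)$ and diameter $O(\sqrt h)$. So $y$ adds at most $s=Ch^{(d+1)/2}$ to $V(B_0)$.

Choose a finite $B\subseteq B_0$ with $V(B)\ge V(B_0)-s$. Then $B_h\subseteq\mathrm{cl}_{2s}B$, and \eqref{eq:closure} gives $2\gamma(1/(4s))\ge V(B_h)-V(B_0)\ge ch$. Thus $\gamma(t)\gtrsim t^{-2/(d+1)}$. The bound $t^{-1/2}$ is Lemma~\ref{lem:gamma}(c).

\emph{Outer approximations.}
Let $q=\max\{d-1,1\}/2$. We construct families $\mathcal U_j$, with $\log|\mathcal U_j|\le C2^{jq}$ and $\mathcal U_0=\{\Y\}$, such that every $A$ lies in some $U\in\mathcal U_j$ with $V(U)\le V(A)+2^{-j}$.

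Split $\Y$ into boundedly many cells, each contained in a ball of radius $r/2$. Let $A$ be a non-empty subset of one cell, and move the center of that ball to the origin. Then $A+K$ is star-shaped. Its radial function is the restriction to the unit sphere of
$$\theta\mapsto\sup_{y\in A}\Big\{y^\top\theta+\sqrt{(r^2-\|y\|_2^2)\|\theta\|_2^2+(y^\top\theta)^2}\Big\}.$$
This function is convex and positively homogeneous. It is therefore the support function of a convex body in the ball of radius $3r/2$.

By Bronshtein's theorem \cite{bronshtein}, such functions have a uniform $\epsilon$-net on the sphere of log-cardinality $O(\epsilon^{-q})$; the case $d=1$ is elementary. Add $\epsilon$ to the elements of the net, and take unions over cells. We obtain $\exp(O(\epsilon^{-q}))$ sets $E$ such that every dilation $A+K$ lies in one of them, with excess volume $O(\epsilon)$. The sets $U=\{y\in\Y:y+K\subseteq E\}$, with $\epsilon=c2^{-j}$, form $\mathcal U_j$.

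\emph{Chaining.}
Given $A$, choose successively $A\subseteq U_J\subseteq\dots\subseteq U_0$ in these families. Then $F_\xi(A)\le2^{-J}+\Delta(U_J)-\sigma(U_J)$, and
$$\mu(U_{j-1}\setminus U_j)\le V(U_{j-1})-\mu(U_J)\le2^{2-j}+\sigma(U_J).$$
Let $b_j\ge0$ be the smallest number such that $-\Delta(U\setminus U')\le\sqrt{b_j\,\mu(U\setminus U')}$ for all $U\in\mathcal U_{j-1}$ and $U'\in\mathcal U_j$. Poisson lower tails are sub-Gaussian, so $\E b_j\le C2^{jq}/t$. Telescoping, and maximizing over the value of $\sigma(U_J)$, gives
$$G(\xi)\le2^{-J}+\Delta(\Y)+2\sum_{j=1}^J\sqrt{2^{-j}b_j}+\frac14\Big(\sum_{j=1}^J\sqrt{b_j}\Big)^2.$$
Hence $\gamma(t)\lesssim2^{-J}+t^{-1/2}\sum_{j\le J}2^{j(q-1)/2}+2^{Jq}/t$. Take $2^J\asymp t^{1/(q+1)}$.
\end{proof}

\paragraph{Failure of the plug-in set.}
Let $d\ge2$, and let $P$ be uniform on a sphere inside $\Y$. Every minimizer $A$ of $V(A)+\lambda P_n(A^c)$ has the same size as its intersection with the sample. Any unobserved point of the sphere strictly increases that size, because its ball protrudes in the outward normal direction. Thus $P(A)=0$ for every $n$ and every $\lambda$. Unregularized empirical minimization has no coverage here, while for $d=2$ the procedure \eqref{eq:proc} attains the parametric rate.

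\section{Conditional coverage}\label{sec:cond}

Let $(X_i,Y_i)_{i\le n}$ be independent and identically distributed, with conditional laws $P_x$. Non-trivial conditional coverage at non-atomic inputs requires an assumption linking different inputs \cite{limits}. Fix an input $x$, a neighborhood $\mathcal N$ of $x$ with probability $p>0$, and $\delta\in[0,\alpha/2]$. We assume only that
\begin{equation}\label{eq:tv}
\sup_A|P_{x'}(A)-P_x(A)|\le\delta\qquad\text{for all }x'\in\mathcal N.
\end{equation}
Call a procedure \emph{valid at $x$} if $\E P_x(\hat A)\ge1-\alpha$ for all families of conditional laws satisfying \eqref{eq:tv}. Let $R_n(\alpha,x)$ be the minimax value of $\E V(\hat A)-V^*_\alpha(P_x)$ over such procedures and families, for a fixed input law.

\begin{proposition}
Apply \eqref{eq:proc} at level $\alpha-\delta$ to the outputs whose inputs lie in $\mathcal N$. This procedure is valid at $x$, and its excess size is at most $C[\delta/\alpha+\gamma(\alpha np)]$. Conversely, if $\alpha\le1/6$, singletons have size at most $1/2$, and $x$ is not an atom, then
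$$R_n(\alpha,x)+(\alpha np)^{-1/2}\ge c\,[\delta/\alpha+\gamma(\alpha np)].$$
\end{proposition}
\begin{proof}
Given their number $M$, the selected outputs are independent draws from a mixture $\bar P$ within total variation $\delta$ of $P_x$. Validity follows from Proposition~\ref{prop:valid}. Mixing an oracle for $P_x$ with $\Y$ gives $V^*_{\alpha-\delta}(\bar P)\le V^*_\alpha(P_x)+2\delta/\alpha$. Since $\P(M<np/2)\le\min\{1,4/(np)\}$, the upper bound follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:gamma}.

For the converse, reduce to a finite $\Y$ as in Section~\ref{sec:lower}. We may assume $\alpha np\ge1$. Use the distribution $P$ of Lemma~\ref{lem:level} on $\mathcal N$, and the point mass at $y$ elsewhere. The number of informative observations is binomial with mean $2\alpha np$, so the proof of that lemma applies with $np$ in place of $n$. With Lemma~\ref{lem:contract}, this gives the term $\gamma(\alpha np)$.

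For the other term, let $\mu$ be a base of $V_y$, and let $Q_s$ be the mixture of $\mu$, with weight $s$, and the point mass at $y$. Compare the constant family $Q_{2\alpha}$ with the family that differs from it only by $P_x=Q_{2\alpha-\delta}$. Both satisfy \eqref{eq:tv}, and they generate the same data. Validity for the first gives $\E V(\hat A)\ge v_y+r_y/2$, by \eqref{eq:forced} with $P'=\mu$. For the second, mixing $\{y\}$ and $\Y$ achieves size $v_y+r_y(1-\alpha/(2\alpha-\delta))$. The difference is at least $\delta/(12\alpha)$.
\end{proof}

For example, suppose that inputs have a density bounded below on $[0,1]^m$, that $x\mapsto P_x$ is Lipschitz in total variation with a known constant, and that $\gamma(t)=O(t^{-b})$. For fixed $\alpha$, balls of radius $n^{-b/(1+mb)}$ give coverage $1-\alpha$ at every input, with excess size $O(n^{-b/(1+mb)})$. The outputs need not have a density.

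\section{Conclusion}

For submodular size functions, the optimism $\gamma$ determines the minimax excess size of valid prediction sets, up to constants and a parametric term. A reweighted, leave-one-out calibrated version of the convex loss of \cite{bach25} attains it. Several questions remain. (a) Our constants are far from sharp, especially in the lower bound, and the theorem does not determine $R_n(\alpha)$ when $\gamma$ is itself of parametric order. (b) Our guarantees concern randomized sets and hold on average over the sample; deterministic sets may behave differently. (c) Section~\ref{sec:cond} shares information between inputs only by localization, and it would be useful to know whether $\gamma$ also governs kernel and other parameterized models.

\end{document}
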